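\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Diff}{\mathrm{Diff}_0}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Universal Approximation by a Minimal Control Family:
A Short Proof via Newton's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The universal approximation property (UAP) of a control system means that
its flow maps come arbitrarily close to every map in a target class.
Duan and Cai showed that in dimension at least two, the affine vector
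fields and the single field ReLU have this property for
orientation-preserving (OP) diffeomorphisms, uniformly on compact sets.
In dimension one the property fails, and adding $-\ReLU$ restores it.
We give a short, self-contained proof of their theorem. To approximate a
diffeomorphism $\Phi$, we imitate one damped Newton step for the equation
$\Phi(x)=0$, repeat it until all inputs are near the root, and magnify the
result by an affine map. When the error is measured through $\Phi$, it is
bounded by a geometric series. The proof needs no decomposition of
diffeomorphisms into flows, no Gronwall inequality and no convergence
theorem for splitting methods, and one argument serves all dimensions.
Beyond calculus and linear algebra, it uses only the Stone--Weierstrass
theorem.
\end{abstract}

\section{Introduction}

The universal approximation property (UAP) is the most basic guarantee of
expressiveness for a class of neural networks. Shallow networks obtain it
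by adding many simple functions \cite{Cybenko,Leshno}, whereas deep
networks of fixed width must obtain it by composing them. If depth is read
as time, the compositions become flow maps of a control system \cite{E},
and approximation becomes a question of steering all points of a set at
once. This viewpoint has produced approximation theorems in both the $L^p$
norm and the uniform norm \cite{LiLinShen,Tabuada,RuizBalet}.

Duan and Cai \cite{DuanCai} found that very few vector fields are needed.
Their main theorem states that for $d\ge2$, the flows of the affine fields
and of the elementwise rectified linear unit (ReLU) generate uniform
approximations, on compact sets, of every orientation-preserving (OP)
diffeomorphism of $\R^d$. The family is minimal in the sense that without
ReLU it generates only affine maps.

Their proof starts from a theorem of Agrachev and Caponigro
\cite{Agrachev}, which they use to replace the target by the flow of a
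time-dependent shallow network. They discretize this flow by a splitting
method, prove convergence with the Gronwall inequality, and write each
substep as a product of six linear and leaky-ReLU maps. Dimension one is
handled separately, by a theorem on networks of width one \cite{Vanilla}.

Later work has enlarged the class of admissible nonlinearities on the same
foundation. Cai and Duan \cite{CaiDuan} treat coordinate-separable fields
by reduction to ReLU. Cai and Tai \cite{CaiTai} characterize all locally
Lipschitz fields that can take the place of ReLU for $d\ge2$, using Lie
brackets, ODE stability estimates and the reduction to flows in
\cite[Proposition~3]{DuanCai}. A different route is due to Hwang
\cite{Hwang}, who proves the closely related statement for leaky-ReLU
networks of width $d$. It begins with the reduction of Teshima
\emph{et al.} \cite{Teshima} to maps that change one coordinate, and builds
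those maps from coupling layers by induction over slices.

Both routes first decompose the target by a structure theorem and then
approximate the pieces. We show that the decomposition can be omitted. The
damped Newton iteration for $\Phi(x)=0$ multiplies the residual $\Phi(x)$
by an almost constant factor at each step. The iterates therefore gather
near the root, where $\Phi$ is almost affine, and an affine map recovers
the initial residual from the final position.

This paper makes two contributions.
\begin{enumerate}
\item We prove all assertions of \cite[Theorem~3]{DuanCai} from two short
lemmas and one inequality, Eq.~\eqref{eq:step}. This inequality replaces
the theorem of \cite{Agrachev}, the convergence analysis of the splitting
method, and the separate approximation theorem in dimension one.
\item The approximation has a simple form: one block is repeated, and one
affine map is applied at the end. In continuous time, a single autonomous
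ReLU flow followed by an affine map suffices
(Corollary~\ref{cor:autonomous}).
\end{enumerate}

The ingredients have earlier sources. From \cite{DuanCai} we keep the idea
of applying a shallow network one neuron at a time, the translation and
sign change in Lemma~\ref{lem:neuron}, and the convexity obstruction in
dimension one. Affine conjugation of ReLU fields is used in
\cite{CaiDuan,Marcotte}, and Lemma~\ref{lem:density} is a classical density
argument \cite{Pinkus}. The decay of the residual along the Newton flow is
well known \cite{Smale,Ramm}, as is the use of the residual to control
inexact Newton steps \cite{Dembo}. Magnifying the iterates of a contraction
goes back to Koenigs \cite{Koenigs}, and is akin to the usual deformation
of a diffeomorphism into its derivative \cite[\S6]{Milnor}. What is new, to
our knowledge, is the use of an inexact Newton iteration as the
approximating map itself.

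Section~\ref{sec:main} fixes the notation and states the theorem.
Section~\ref{sec:proof} contains the whole proof.
Section~\ref{sec:discussion} compares it with the original and records two
by-products, and Section~\ref{sec:conclusion} concludes.

\section{Notations and main results}
\label{sec:main}

\subsection{Universal approximation property}

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the
coordinate vectors, $s_+=\max(s,0)$, and $T^{\circ n}$ for the $n$-th
iterate of a map $T$. The choice of norm does not affect the following
notion.

\begin{definition}[$C$-UAP]
A class $\cH$ of maps $\R^d\to\R^d$ has the $C$-UAP for a class
$\mathcal{T}$ if, given $\Phi\in\mathcal{T}$, a compact set
$\Omega\subset\R^d$ and $\varepsilon>0$, some $\psi\in\cH$ satisfies
$\|\psi(x)-\Phi(x)\|\le\varepsilon$ for all $x\in\Omega$.
\end{definition}

\subsection{Control families and diffeomorphisms}

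A \emph{control family} is a set $\cF$ of globally Lipschitz vector fields
on $\R^d$. With $\phi_f^t$ denoting the time-$t$ map of $\dot x=f(x)$, its
\emph{hypothesis space} is
\[
\cH(\cF)=\{\phi_{f_k}^{t_k}\circ\dots\circ\phi_{f_1}^{t_1}
\mid k\ge1,\ f_j\in\cF,\ t_j\ge0\}.
\]
Let $\cF_0$ consist of all affine fields $x\mapsto Ax+b$, let
$\ReLU(x)=((x_1)_+,\dots,(x_d)_+)$, and put
\[
\cF_1=\cF_0\cup\{\ReLU\},\qquad \cF_2=\cF_0\cup\{\pm\ReLU\}.
\]

The target class $\Diff(\R^d)$ consists of the diffeomorphisms $\Phi$ of
$\R^d$ whose Jacobian matrix $\nabla\Phi$ has positive determinant. As in
\cite[Definition~2.2]{CaiTai}, diffeomorphisms are of class $C^1$. (The
definition in \cite{DuanCai} says only ``differentiable'', but the proof
there passes through the smooth theory of \cite{Agrachev}. Neither argument
addresses discontinuous derivatives.)

\subsection{Main results}

\begin{theorem}[{Duan and Cai \cite[Theorem~3]{DuanCai}}]
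\label{th:main}
For every $d\ge1$, the space $\cH(\cF_2)$ has the $C$-UAP for
$\Diff(\R^d)$. The space $\cH(\cF_1)$ has this property exactly when
$d\ge2$.
\end{theorem}

The following calculation motivates the proof. For $0<h<1$, define a map
$N$ by $\Phi(N(x))=(1-h)\Phi(x)$. Its iterates tend to the root
$p=\Phi^{-1}(0)$. If $L$ is the affine approximation of $\Phi$ at $p$, then
for large $n$
\[
\Phi=(1-h)^{-n}\,\Phi\circ N^{\circ n}
\approx(1-h)^{-n}\,L\circ N^{\circ n}.
\]
To first order in $h$, the map $N$ is the damped Newton step
$x\mapsto x-h\nabla\Phi(x)^{-1}\Phi(x)$. We will see that it is enough to
imitate this first-order term.

\section{Theorem proofs}
\label{sec:proof}

In this section $\cF=\cF_2$ with $d\ge1$, or $\cF=\cF_1$ with $d\ge2$,
except in the last paragraph of the proof of Theorem~\ref{th:main}.

\subsection{Realizable maps}

Call a map $\R^d\to\R^d$ \emph{realizable} if on each compact set it
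coincides with some member of $\cH(\cF)$. Flow maps send compact sets to
compact sets, so compositions of realizable maps are realizable.

Every affine map $x\mapsto Wx+b$ with $\det W>0$ is realizable. Indeed, the
polar decomposition writes $W$ as a rotation times a positive definite
matrix, and each of these is the exponential of a real matrix. Translations
are flows of constant fields.

By a \emph{neuron} we mean a vector field
\begin{equation}
\label{eq:neuron}
f(x)=a\,(w\cdot x+b)_+\,e_i,
\end{equation}
where $a,b\in\R$, $w\in(0,\infty)^d$ and $1\le i\le d$.

\begin{lemma}
\label{lem:neuron}
If $f$ is a neuron, then $\id+hf$ is realizable for all sufficiently small
$h>0$.
\end{lemma}

\begin{proof}
We first show that $S_c(x)=x+c\,(x_i)_+e_i$ is realizable for all $c>-1$.
We have
\[
\phi^t_{\pm\ReLU}(x)=x+(e^{\pm t}-1)\,\ReLU(x).
\]
Given a compact set, translate the coordinates other than $x_i$ until they
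are negative on it, apply this flow, and translate back. The result is
$S_c$ with $c=e^{\pm t}-1$. This covers all $c>-1$ for $\cF_2$, and all
$c\ge0$ for $\cF_1$. In the latter case $d\ge2$, so there is a rotation $J$
that changes the signs of $x_i$ and of one other coordinate. The map
$J\circ S_c\circ J$ multiplies negative values of $x_i$ by $1+c$. Dividing
$x_i$ by $1+c$ afterwards gives $S_{-c/(1+c)}$, which covers the remaining
range $(-1,0)$.

Now let $f$ be as in Eq.~\eqref{eq:neuron}, and let $P$ be the affine map
that replaces $x_i$ by $w\cdot x+b$ and keeps the other coordinates. Its
linear part has determinant $w_i>0$ and sends $e_i$ to $w_ie_i$. Hence
\[
\id+hf=P^{-1}\circ S_{haw_i}\circ P,
\]
which is realizable whenever $haw_i>-1$.
\end{proof}

\subsection{Sums of neurons}

\begin{lemma}
\label{lem:density}
For every compact $\cK\subset\R^d$, finite sums of neurons are dense in
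$C(\cK,\R^d)$.
\end{lemma}

\begin{proof}
We treat each component separately. The functions $e^{w\cdot x}$ with
$w\in(0,\infty)^d$ span an algebra that separates points and vanishes at no
point. By the Stone--Weierstrass theorem \cite[Theorem~7.32]{Rudin}, such
an algebra is dense in $C(\cK,\R)$. On a bounded interval, $e^s$ is a
uniform limit of continuous piecewise linear functions, and each of these
is a linear combination of functions $(s+b)_+$ there. Substitute
$s=w\cdot x$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Let $\Phi\in\Diff(\R^d)$, a compact set $\Omega$ and $\varepsilon>0$ be
given. Choose $R\ge\varepsilon$ so large that
\[
\Omega\subset\cK:=\{x\in\R^d\mid\|\Phi(x)\|\le R\}.
\]
The set $\cK$ is compact because $\Phi^{-1}$ is continuous.

(1) \emph{Linearizing at the root.} Put $p=\Phi^{-1}(0)$ and
$L(y)=\nabla\Phi(p)(y-p)$. By the chain rule,
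$L(\Phi^{-1}(z))=z+o(\|z\|)$ as $z\to0$. We can therefore fix
$\rho\in(0,1)$ such that
\begin{equation}
\label{eq:root}
\|L(y)-\Phi(y)\|\le\rho\varepsilon
\quad\text{if }\|\Phi(y)\|\le2\rho R.
\end{equation}

(2) \emph{Imitating one Newton step.} The field $-(\nabla\Phi)^{-1}\Phi$ is
continuous, and $\nabla\Phi$ is bounded on $\cK$. So
Lemma~\ref{lem:density} gives a sum of neurons $u=f_1+\dots+f_m$ with
\begin{equation}
\label{eq:field}
\|\nabla\Phi(x)u(x)+\Phi(x)\|\le\rho\varepsilon/2,\qquad x\in\cK.
\end{equation}
By Lemma~\ref{lem:neuron}, the map
\[
T_h=(\id+hf_m)\circ\dots\circ(\id+hf_1)
\]
is realizable for small $h>0$. As $h\to0$, each of its $m$ factors moves
the point by $O(h)$, and the $f_j$ are Lipschitz, so
$T_h(x)=x+hu(x)+O(h^2)$ uniformly on $\cK$. Since $\nabla\Phi$ is uniformly
continuous on a neighborhood of $\cK$, it follows that
\[
\Phi(T_h(x))=\Phi(x)+h\nabla\Phi(x)u(x)+o(h)
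\]
uniformly on $\cK$. With Eq.~\eqref{eq:field}, this gives, for all small
$h>0$,
\begin{equation}
\label{eq:step}
\|\Phi(T_h(x))-(1-h)\Phi(x)\|\le h\rho\varepsilon,\qquad x\in\cK.
\end{equation}
Fix $h=1-\rho^{1/n}$, with $n$ so large that $T_h$ is realizable and
Eq.~\eqref{eq:step} holds.

(3) \emph{Iterating and magnifying.} For $x\in\cK$, Eq.~\eqref{eq:step}
gives $\|\Phi(T_h(x))\|\le(1-h)R+hR=R$. Thus $T_h$ maps $\cK$ into itself,
and Eq.~\eqref{eq:step} applies along the whole orbit of $x$. Since
$(1-h)^n=\rho$, the point $y=T_h^{\circ n}(x)$ satisfies
\begin{equation}
\label{eq:orbit}
\|\Phi(y)-\rho\Phi(x)\|
\le h\rho\varepsilon\sum_{k=0}^{n-1}(1-h)^k\le\rho\varepsilon.
\end{equation}
In particular $\|\Phi(y)\|\le2\rho R$, so Eq.~\eqref{eq:root} applies to
$y$. Adding Eqs.~\eqref{eq:root} and \eqref{eq:orbit} and dividing by
$\rho$, we obtain
\[
\|\rho^{-1}L(T_h^{\circ n}(x))-\Phi(x)\|\le2\varepsilon,\qquad x\in\cK.
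\]
The affine map $\rho^{-1}L$ has positive determinant because $\Phi$ is OP.
Hence $\rho^{-1}L\circ T_h^{\circ n}$ is realizable, and it agrees on
$\Omega$ with a member of $\cH(\cF)$. As $\varepsilon$ was arbitrary, both
positive assertions follow.

It remains to show that $\cF_1$ fails for $d=1$. Its flow maps are
increasing affine maps and the maps $x+(e^t-1)x_+$ with $t\ge0$. All of
them are increasing and convex, and so is any composition $\psi$ of them.
Thus $2\psi(-1)\le\psi(-2)+\psi(0)$. The OP diffeomorphism $x+x^3$ takes
the values $-10,-2,0$ at $-2,-1,0$, so $\psi$ misses one of these values by
at least $3/2$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the original proof}

Table~\ref{tab:compare} shows what replaces each part of the proof in
\cite{DuanCai}. Most of the saving comes from the choice of the Newton
field. It is given by a formula and does not depend on time, so no theorem
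is needed to produce it. It contracts the residual, so Eq.~\eqref{eq:step}
both confines the iterates to $\cK$ and damps earlier errors. Finally, its
flow is never used. Continuity of the field is therefore enough, and $C^1$
targets need no smoothing.

\begin{table}[htbp]
\caption{The steps of the two proofs.}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{0.50\columnwidth}|p{0.36\columnwidth}|}
\hline
Proof in \cite{DuanCai} & Present proof\\
\hline
Reduction to time-dependent flows (Proposition~3, from \cite{Agrachev})
& Newton field and the derivative at the root\\
\hline
Convergence of the splitting method (Lemma~5)
& Geometric series in Eq.~\eqref{eq:orbit}\\
\hline
Six-factor decomposition (Lemma~3) & One affine conjugation\\
\hline
Density of shallow networks (from \cite{Leshno})
& Lemma~\ref{lem:density}\\
\hline
Width-one networks for $d=1$ (from \cite{Vanilla}) & Not needed\\
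\hline
\end{tabular}
\end{table}

\subsection{Other control families}

Steps (1)--(3) use only the OP affine maps and realizable maps of the form
$\id+hu+o(h)$ for a dense set of fields $u$. They therefore also prove the
$C$-UAP for every control family $\cF\supset\cF_0$ whose nonnegative
combinations $u=\sum_j a_jf_j$ are dense in $C(\cK,\R^d)$ for each compact
$\cK$. One takes
$T_h=\phi_{f_m}^{a_mh}\circ\dots\circ\phi_{f_1}^{a_1h}$. The two further
criteria in \cite[Theorems~1 and~2]{DuanCai} allow families that do not
contain $\cF_0$, and we do not reprove them here.

\subsection{A single autonomous flow}

The argument has a continuous-time version.

\begin{corollary}
\label{cor:autonomous}
The maps $B\circ\phi_u^1$, where $B$ is an OP affine map and $u$ is a
finite sum of neurons, have the $C$-UAP for $\Diff(\R^d)$.
\end{corollary}

\begin{proof}
Take $R$, $\cK$, $L$, $\rho$ and $u$ as in the proof of
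Theorem~\ref{th:main}, and put $z(t)=\Phi(\phi_u^t(x))$ for $x\in\cK$. By
Eq.~\eqref{eq:field}, $\|\dot z+z\|\le\rho\varepsilon<R$ whenever
$\|z\|\le R$. Hence $z\cdot\dot z<0$ when $\|z\|=R$, and the trajectory
stays in $\cK$. Integrating the derivative of $e^tz(t)$ gives
$\|z(t)-e^{-t}z(0)\|\le\rho\varepsilon$. At $\tau=-\ln\rho$, this is the
bound in Eq.~\eqref{eq:orbit} for $y=\phi_u^\tau(x)=\phi_{\tau u}^1(x)$. We
conclude as before, with $B=\rho^{-1}L$.
\end{proof}

For $d\ge2$, the affine map cannot be dropped. Liu, L\"u and Zuazua
\cite[Theorem~2.7]{LiuLuZuazua} show that no time map of an autonomous flow
sends each of two disjoint closed balls of equal radius into a smaller ball
concentric with the other. The OP diffeomorphism
\[
x\mapsto\big(-x_1-\tfrac12\sin x_1,\ -\tfrac12x_2,\
\tfrac12x_3,\ \dots,\ \tfrac12x_d\big)
\]
exchanges the points $\pm\pi e_1$, and its derivative has norm $1/2$ at
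both. It therefore acts in the forbidden way on small balls about these
points, and so does every map that is uniformly close enough to it on these
balls.

\section{Conclusion}
\label{sec:conclusion}

The UAP of the affine fields together with ReLU follows from the ability to
imitate one damped Newton step. Repeating that step carries a compact set
into a small neighborhood of the root of the target, and an affine map then
reads off the values of the target. The proof is qualitative. It leaves
open how many flow maps are needed for a given accuracy, and whether the
final magnification by $\rho^{-1}$ makes this construction more costly than
a time-dependent one.

\end{document}
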